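# Learned Multi-Iteration Control Variates: Sampling Costs of Nonconvex Optimization with Compressible Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a point with gradient norm at most $\varepsilon$ for a smooth nonconvex expectation takes order $\varepsilon^{-4}$ stochastic gradients under bounded variance, and order $\varepsilon^{-3}$ under mean-square smoothness. We show that the cost can be much smaller when the noise is compressible, even if its structure is hidden. Suppose that the sample gradients, as functions of the random input, have Kolmogorov widths $O(m^{-s})$. The method does not know the approximating spaces and cannot inspect the samples, but it may store and reuse them. For $s>1/2$, with no bound on the modulus of continuity of the sample gradients, the minimax cost is of order $\varepsilon^{-2-2/(2s+1)}$ as $\varepsilon\to0$. If $s>2$ and the difference quotients of the sample gradients have the same decay, the minimax cost is of order $(L\Delta+\sigma^2)\varepsilon^{-2}$. This is the cost of deterministic gradient descent plus that of one Monte Carlo estimate. For sums of $N$ functions at high accuracy, decay of order $s\ne1/2$ for the difference quotients replaces the usual factor $\sqrt N$ by the optimal factor $N^{(1/2-s)_+}$. All bounds are independent of the dimension and count gradient evaluations only.

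**AMS subject classifications:** 90C15 · 90C26 · 65C05 · 41A46 · 68Q25

## 1 Introduction

We consider the minimization of $F(\xi)=\mathbb E[f(\xi,\theta)]$, where $\xi\in\mathbb R^d$ is a design vector and $\theta$ is a random input. Such problems arise in statistical learning, experimental design and control under uncertainty. Each sample gradient may require an expensive simulation, so we measure cost by the number of gradient evaluations.

Carlon, Espath, Holdorf and Tempone [1] brought multilevel Monte Carlo [2] to this problem by treating iterates as levels. Their estimator, MICE, adds gradient differences along an index set of past iterates. For strongly convex objectives, under a relative bound on these differences, it reaches $|\nabla F|^2\le tol$ with $O(tol^{-1})$ evaluations. Writing $tol=\varepsilon^2$, this is the order $\varepsilon^{-2}$ of a single Monte Carlo estimate. We ask when that cost is possible without convexity or gradient domination.

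In general it is not. Stochastic gradient descent needs $O(\varepsilon^{-4})$ evaluations [3], and SPIDER and SNVRG need $O(\varepsilon^{-3})$ under mean-square smoothness [4, 5]. Arjevani et al. [6] proved both rates optimal, even when samples can be reused. Higher-order smoothness of $F$ gives exponents that approach $3$ from above [7].

The variance reduction in these methods uses regularity in $\xi$. Numerical integration uses regularity in $\theta$. If an integrand is close to a *known* space of functions, one integrates its approximation exactly and samples the remainder [8, 9]. Martin and Nobile [10] and Nobile, Raviola and Schaeffer [11] use known quadrature rules or approximation spaces within optimization. For a black-box simulator or an unstructured data set, no such space is available.

We show that the space can be learned from past iterates, at no loss in the exponent of $\varepsilon$. Our estimator keeps an index set, as MICE does, but uses it to build a regression space on stored samples. Table 1 lists the resulting costs. We know of no earlier matching bounds for these classes.

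| Problem | Families with widths $O(m^{-s})$ | Restriction | Minimax cost |
|---|---|---|---|
| Expectation (Theorem 1) | gradients | $s>1/2$, $\varepsilon\to0$ | $\varepsilon^{-2-2/(2s+1)}$ |
| Expectation (Theorem 2) | gradients and their difference quotients | $s>2$ | $(L\Delta+\sigma^2)\varepsilon^{-2}$ |
| Sum of $N$ terms (Theorem 4) | difference quotients | $s>0$, $s\ne1/2$, $L\Delta/\varepsilon^2\ge CN^4$ | $N^{(1/2-s)_+}L\Delta\,\varepsilon^{-2}$ |

*Table 1. Gradient sampling costs. Theorem 3 also treats arbitrary width sequences for finite sums.*

Several ingredients have precedents.

- Boyaval and Lelièvre [12] build control variates from snapshots at earlier parameter values. Cosentino, Oberhauser and Abate [13] compress the sample during gradient descent.
- Reading a whole vector only when a probe shows that it is new comes from adaptive matrix completion [14].
- Our determinant argument is of the kind used for greedy reduced bases [15] and online row sampling [16].
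- The weighted expansion in Lemma 5 follows Krieg and Ullrich [17].
- Theorem 2 combines nested reference points [5] with a multi-index allocation [18].
- The lower bounds adapt the chains of [6, 19].

### 1.1 Expectations, noise widths, and sampling cost

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms. Let $\pi$ be the law of $\theta$. A finite sum is the case where $\pi$ is uniform on $\{1,\dots,N\}$.

**Definition 1 (Widths).** For a family $\mathcal K\subset L^2(\pi;\mathbb R^d)$, let
$$
w_m(\mathcal K)=\inf_V\ \sup_{g\in\mathcal K}\operatorname{dist}(g,V^d).
$$
The infimum is over subspaces $V\subset L^2(\pi)$ that contain the constants and have dimension at most $m+1$.

Thus $w_0^2$ is the largest variance in the family. The number $w_m^2$ is the variance left by the best $m$ scalar control variates. We use the two families
$$
\mathcal K_0=\{\nabla f(\xi,\cdot):\xi\in\mathbb R^d\},\qquad
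\mathcal K_1=\Big\{\frac{\nabla f(\xi,\cdot)-\nabla f(\xi',\cdot)}{|\xi-\xi'|}:\xi\ne\xi'\Big\}.
$$

**Assumption 1 (Smooth objective).** Each $f(\cdot,\theta)$ is continuously differentiable, and $\mathbb E\nabla f(\xi,\theta)=\nabla F(\xi)$. Moreover, $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Compressible gradients).** $w_m(\mathcal K_0)\le\sigma(m+1)^{-s}$ for all $m\ge0$.

**Assumption 3 (Compressible differences).** $w_m(\mathcal K_1)\le L(m+1)^{-s}$ for all $m\ge0$.

For $s=0$, Assumptions 2 and 3 are bounded variance and mean-square smoothness.

**Remark 1 (Hidden smooth structure).** Suppose that $\nabla f(\xi,\theta)$ depends on $\theta$ through an unobserved variable $z(\theta)\in[0,1]^p$, with $C^r$ norm in $z$ bounded uniformly in $\xi$. Piecewise Taylor approximation gives Assumption 2 with $s=r/p$, for every law of $z$ and every $d$. The same bound on $\nabla^2f$ gives Assumption 3, after enlarging $L$.

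A method may draw and store independent samples, which it handles only as labels. At unit cost it may request $\nabla f(\xi,\theta)$ for any $\xi$ and any stored $\theta$. For finite sums it may request any component. It knows the parameters of the class, but not the spaces in Definition 1.

The *minimax cost* $\mathcal C^*$ of a class is the least budget with which a randomized method finds $\hat\xi$ with $|\nabla F(\hat\xi)|\le\varepsilon$, with probability at least $2/3$, on every problem of the class in every dimension.

The constants $c,C>0$ may change from line to line and depend at most on $s$. We always assume $\varepsilon^2\le cL\Delta$, and $\varepsilon\le\sigma$ whenever $\sigma$ appears.

**Remark 2 (Reuse of samples).** The basic hard instance in [6] is driven by one Bernoulli variable, so it has $w_1=0$. It nevertheless forces order $\varepsilon^{-4}$ on methods that query a sample only in the round in which it is drawn. Returning to stored samples is therefore essential.

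### 1.2 Paper outline

In §2 we construct the estimators on a finite population and bound their error and cost. In §3 we couple them with normalized gradient descent, first for expectations (§3.2.1) and then for finite sums (§3.2.2). Appendix A contains the hard instance used in the lower bounds.

## 2 Learned multi-iteration estimators

### 2.1 Multi-iteration gradient estimator

In this section $\pi$ is uniform on $\{1,\dots,N\}$. A *table* is a function $g:\{1,\dots,N\}\to\mathbb R^d$, and reading one entry costs one evaluation. For a scalar function $u$, put
$$
\langle u,g\rangle=\frac1N\sum_i u(i)g(i),\qquad g^\circ=g-\langle1,g\rangle .
$$
Operators on $L^2(\pi)$ act on tables coordinatewise. Let $H_g$ be the positive semidefinite operator defined by $\langle u,H_gu\rangle=|\langle u,g^\circ\rangle|^2$.

Tables $g_0,\dots,g_{T-1}$ from a family $\mathcal K$ with widths $w_m$ are presented one at a time. Each may depend on all earlier randomness. We write $\mathbb E_k$ for expectation given the past and $g_k$.

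We use the following theorem of Dolbeault and Cohen.

**Lemma 1 (Sampling recovery [20]).** There is a universal constant $C$ with the following property. For every $n$-dimensional space $V\subset L^2(\pi)$, there are a random set of at most $Cn$ points and a reconstruction $u\mapsto\hat u\in V$ from the values at these points, such that
$$\mathbb E\|u-\hat u\|^2\le C\operatorname{dist}(u,V)^2\quad\text{for every fixed }u\in L^2(\pi).$$

We apply it to tables with the same points for all coordinates.

**Definition 2 (Index set).** Fix $\tau>0$ and start from $\mathcal L_0=\emptyset$. Put
$$
A_k=I+\frac1\tau\sum_{\ell\in\mathcal L_k}H_{g_\ell},\qquad \rho_k=\|A_k^{-1/2}g_k^\circ\| .
$$
Let $V_k$ be spanned by the constants and the eigenvectors of $A_k$ with eigenvalue at least $2$.

An *audit* at step $k$ reads all of $g_k$. If step $k$ is audited and $\rho_k^2>\tau$, then $\mathcal L_{k+1}=\mathcal L_k\cup\{k\}$. Otherwise $\mathcal L_{k+1}=\mathcal L_k$.

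The orthogonal projection onto $V_k^\perp$ is at most $2A_k^{-1}$. Hence the reconstruction $\hat g_k\in V_k^d$ satisfies
$$
\mathbb E_k\|g_k-\hat g_k\|^2\le C\rho_k^2,\qquad \rho_k\le w_0. \tag{1}
$$
The method does not know $\rho_k$ before an audit, so it decides on audits from observed quantities.

**Definition 3 (Mean estimator).** Given $\delta>0$ and an integer $q\ge1$, set $\tau=q\delta^2$ and $\Lambda=N\delta^2/q$. At step $k$:

1. Compute $\hat g_k$, draw independent uniform indices $i_1,\dots,i_q$, and form
$$Z=\langle1,\hat g_k\rangle+\frac1q\sum_{n=1}^q(g_k-\hat g_k)(i_n).$$
2. Repeat step 1 independently, including the reconstruction, to obtain $Z'$.
3. With probability $\min\{1,|Z-Z'|^2/\Lambda\}$, audit and return the exact mean. Otherwise return $Z$.

### 2.2 Size of the index set

Define
$$
\mathcal M(\tau)=\min\Big\{m+\sum_{i=0}^{m-1}\log\big(1+w_i^2/\tau\big):\ m\ge1,\ 4w_m^2\le\tau\Big\}.
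$$
Since $\sum_{n=1}^m\log(m/n)\le m$, we have
$$
4w_i^2\le\tau\Big(\frac m{i+1}\Big)^{2s}\ \text{ for }0\le i<m
\quad\Longrightarrow\quad \mathcal M(\tau)\le(2+2s)m. \tag{2}
$$

**Lemma 2 (Index set cardinality).** For every sequence of tables and every choice of audits,
$$|\mathcal L_k|+\dim V_k\le C\mathcal M(\tau),$$
with a universal constant.

*Proof.* Let $K=|\mathcal L_k|$. Adding an index $\ell$ multiplies the determinant by
$$
\det\big(I+\tau^{-1}A_\ell^{-1/2}H_{g_\ell}A_\ell^{-1/2}\big)\ge1+\rho_\ell^2/\tau>2 .
$$
Thus $K\log2\le\log\det A_k$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A_k-I$, padded with zeros. Ky Fan's principle and Definition 1 give $\sum_{n>i}\lambda_n\le Kw_i^2/\tau$. In particular,
$$\lambda_{2i}\le\lambda_{2i-1}\le \frac{Kw_{i-1}^2}{i\tau}.$$
Let $m$ attain the minimum in $\mathcal M(\tau)$. Using $1+xy\le(1+x)(1+y)$, we obtain
$$
\log\det A_k\le2\sum_{i=1}^m\log\Big(1+\frac{w_{i-1}^2}\tau\Big)+2\sum_{i=1}^m\log\Big(1+\frac Ki\Big)+\frac K4 .
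$$
The second sum is
$$\log\binom{K+m}m\le m\log\big(e(1+K/m)\big)\le K/10+4m.$$
Hence $K\log2\le\log\det A_k\le8\mathcal M(\tau)+0.45K$. It follows that $K$ and $\log\det A_k$ are at most $C\mathcal M(\tau)$. Finally, $\dim V_k\le1+\log_2\det A_k$. ∎

### 2.3 Estimator mean squared error

A new component of the noise may be supported on very few samples and escape detection for a long time. The next lemma bounds the resulting error by the probability of an audit, using only second moments.

**Lemma 3 (Error without an audit).** Let $Z,Z'$ be independent and identically distributed, with mean $\mu$ and $\mathbb E|Z-\mu|^2=v$. Put $t=\min\{1,|Z-Z'|^2/\Lambda\}$. Then
$$
\mathbb Et\le2v/\Lambda,\qquad \mathbb E\big[(1-t)|Z-\mu|^2\big]\le(\Lambda+v)\,\mathbb Et .
$$

*Proof.* The first bound is immediate. For the second, fix $Z$ and let $\mathbb E'$ average over $Z'$. Put
$$B=\{|Z-Z'|^2>\Lambda\},\qquad \beta=\mathbb E'1_B,\qquad p=\mathbb E't\ge\beta.$$
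Then $\mathbb E'[|Z-Z'|^21_{B^c}]=\Lambda(p-\beta)$, and
$$
(1-\beta)(Z-\mu)=\mathbb E'[(Z-Z')1_{B^c}]+\mathbb E'[(Z'-\mu)(\beta-1_B)] .
$$
Applying the Cauchy–Schwarz inequality to both terms gives
$$
(1-\beta)|Z-\mu|^2\le\Big(\sqrt{\Lambda(p-\beta)}+\sqrt{v\beta}\Big)^2\le(\Lambda+v)p .
$$
Use $1-p\le1-\beta$ and average over $Z$. ∎

**Proposition 1 (Error and cost of the mean estimator).** Suppose that $\mathcal M(q\delta^2)\le q$ and $T\ge N+w_0^2/\delta^2$. Then the outputs $\upsilon_k$ of Definition 3 satisfy
$$
\frac1T\sum_{k<T}\mathbb E|\upsilon_k-\langle1,g_k\rangle|^2\le C\delta^2,
$$
and the expected cost is at most $CqT$. The constants are universal.

*Proof.* Given the past and $g_k$, the estimate $Z$ is unbiased. By (1), its variance satisfies $v_k\le C\rho_k^2/q$. Let $p_k$ be the conditional probability of an audit.

If $\rho_k^2\le\tau$, the conditional mean squared error is at most $v_k\le C\delta^2$. The expected audit cost is $Np_k\le2Nv_k/\Lambda\le Cq$.

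If $\rho_k^2>\tau$, every audit enlarges the index set. Lemma 2 therefore gives
$$\mathbb E\sum_kp_k1\{\rho_k^2>\tau\}\le Cq.$$
These audits cost at most $CqN\le CqT$. By Lemma 3, the total expected squared error at these steps is at most
$$
Cq\big(\Lambda+Cw_0^2/q\big)\le C(N\delta^2+w_0^2)\le CT\delta^2 .
$$
Apart from audits, each step reads $O(q+\dim V_k)=O(q)$ entries. ∎

If $w_i\le\sigma(i+1)^{-s}$ for all $i$ and $\delta\le\sigma$, apply (2) with $m=\lceil(\sigma/\delta)^{2/(2s+1)}\rceil$. The condition on $q$ then holds for
$$
q=\lceil(4+2s)m\rceil\le C(\sigma/\delta)^{2/(2s+1)}. \tag{3}
$$

### 2.4 Estimating differences between nested sample means

The audits above may cost $qN$, which is too much for Theorem 2. There we instead estimate quantities $\langle D,g\rangle$, where $\langle1,D\rangle=0$ and $D$ is nearly orthogonal to the whole family. A smaller index set then suffices.

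**Definition 4 (Difference estimator).** Suppose that $w_i\le b_0(i+1)^{-r}$ for all $i$, with $r>1$. Let $m$ be a power of two and set $\tau=4b_0^2m^{-2r}$. At step $k$, with probability $p=\min\{1,m^r/T\}$, audit and return $\langle D,g_k\rangle$. Otherwise return $\langle(I-A_k^{-1})D,\hat g_k\rangle$.

**Proposition 2 (Error and cost of the difference estimator).** Suppose that $D=u+z$, where $\|u\|\le b$ and $|\langle z,g^\circ\rangle|\le a$ for all $g\in\mathcal K$. The method need not know this decomposition. Then the outputs $y_k$ of Definition 4 satisfy
$$
\frac1T\sum_{k<T}\mathbb E|y_k-\langle D,g_k\rangle|\le C\big(a\sqrt m+b\,b_0m^{-r}\big),
$$
and the expected cost is at most $C(mT+m^rN)$. The constants depend only on $r$.

*Proof.* Lemma 2 and (2) give $|\mathcal L_k|+\dim V_k\le Cm$. This proves the cost bound. If $p=1$ there is no error, so assume $p<1$.

Write $A=A_k$. Since $A1=1$, the function $A^{-1}D$ has mean zero. At an unaudited step, the error is therefore
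$$
\langle A^{-1}D,g_k^\circ\rangle+\langle(I-A^{-1})D,\,g_k-\hat g_k\rangle .
$$
By the definition of $A$, we have $\langle z,(A-I)z\rangle\le Cma^2/\tau$. Both $(I-A^{-1})^2$ and $A^{-1}(A-I)^2$ are at most $A-I$. With $b'=b+Ca\sqrt{m/\tau}$, it follows that $\|(I-A^{-1})D\|\le b'$. Moreover, the identity
$$A^{-1}D=A^{-1}u+z-A^{-1}(A-I)z$$
gives $|\langle A^{-1}D,g_k^\circ\rangle|\le a+b'\rho_k$. By (1),
$$
\mathbb E_k|y_k-\langle D,g_k\rangle|\le a+Cb'\rho_k. \tag{4}
$$

It remains to bound $\sum_k\rho_k$. For $i=1,2,4,\dots,m$, put $\tau_i=4b_0^2i^{-2r}\ge\tau$. Consider the subsequence of indices $\ell\in\mathcal L_T$ with $\rho_\ell^2>\tau_i$. Run Definition 2 on this subsequence alone, with threshold $\tau_i$ and every step audited. Its operators are smaller than the corresponding $A_\ell$, so every index is added. By Lemma 2 and (2), the subsequence has at most $Ci$ elements.

Every $\ell\in\mathcal L_T$ has $\tau_m<\rho_\ell^2\le\tau_1$. Summing over dyadic ranges, and using $r>1$, we get
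$$\sum_{\ell\in\mathcal L_T}\rho_\ell\le Cb_0\sum_{i=1,2,4,\dots}i^{1-r}\le Cb_0.$$
A step with $\rho_k^2>\tau$ enters the index set with conditional probability $p$. Hence
$$
\mathbb E\sum_{k<T}\rho_k\le T\sqrt\tau+Cb_0/p\le CTb_0m^{-r}.
$$
Substituting this into (4) completes the proof. ∎

## 3 Convergence and gradient sampling cost analysis

### 3.1 Optimization convergence analysis

We start from $\xi_0=0$ and use the normalized update
$$
\xi_{k+1}=\xi_k-\frac\delta L\frac{\upsilon_k}{|\upsilon_k|}, \tag{5}
$$
with no move if $\upsilon_k=0$. Put $e_k=\upsilon_k-\nabla F(\xi_k)$. The descent estimate in the next lemma is standard; see [21].

**Lemma 4 (From estimation to stationarity).** Let Assumption 1 hold and let $T\ge L\Delta/\delta^2$. Suppose that an event $\mathcal G$ of probability at least $0.9$ satisfies
$$
\mathbb E\Big[1_{\mathcal G}\frac1T\sum_{k<T}|e_k|\Big]\le C_0\delta,\qquad \mathbb E[1_{\mathcal G}\cdot\text{cost}]\le W .
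$$
If $\delta\le\varepsilon/(15+20C_0)$, then a budget of $10W$ suffices for success with probability at least $0.7$.

*Proof.* Smoothness gives
$$F(\xi_{k+1})\le F(\xi_k)-\frac\delta L\Big(|\nabla F(\xi_k)|-2|e_k|-\frac\delta2\Big).$$
Sum over $k$ and let $\hat\xi$ be uniform among $\xi_0,\dots,\xi_{T-1}$. Then
$$\mathbb E[1_{\mathcal G}|\nabla F(\hat\xi)|]\le(3/2+2C_0)\delta\le\varepsilon/10.$$
Apply Markov's inequality to this quantity and to the cost. ∎

In the proofs below $\delta=c\varepsilon$, and the constant $C_0$ does not depend on this choice of $c$.

When Assumption 3 holds, we also decompose the gradient along the path. Fix $\bar l\ge0$, take $T$ divisible by $2^{\bar l}$, and put $k_l=2^l\lfloor k/2^l\rfloor$. Then
$$
\nabla f(\xi_k,\cdot)=\nabla f(\xi_{k_{\bar l}},\cdot)+\sum_{l<\bar l}\big[\nabla f(\xi_{k_l},\cdot)-\nabla f(\xi_{k_{l+1}},\cdot)\big]. \tag{6}
$$
We call the first term level $\bar l$ and the $l$-th bracket level $l$. Level $l$ presents $T2^{-l}$ functions, each used for $2^l$ consecutive iterations. The average error of the sum is therefore at most the sum of the average errors of the levels.

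By (5), a function at level $l<\bar l$ is a member of $\mathcal K_1/L$ times a number in $[0,2^l\delta]$. Enlarging a family by multiples with factors in $[0,1]$ changes none of the widths or suprema used here.

### 3.2 Gradient sampling cost analysis

The following proposition, proved in Appendix A, supplies the lower bounds.

**Proposition 3 (Hard instances).** There are universal constants $c,C_1>0$ with the following property. Let $\theta$ take $n$ values, each with probability at least $1/(2n)$, and let $0<\lambda\le c\Delta/\varepsilon$. There is a family of problems satisfying Assumption 1 with Lipschitz constant $C_1\varepsilon/\lambda$, and with
$$
w_0(\mathcal K_0)\le C_1\varepsilon\sqrt{n-1},\qquad w_0(\mathcal K_1)\le C_1\varepsilon\sqrt{n-1}/\lambda,
$$
whose minimax cost is at least $cn\Delta/(\varepsilon\lambda)$. This holds even if the method may choose $\theta$.

For these problems, all widths with $m\ge n-1$ vanish.

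#### 3.2.1 Expectation minimization problems

Draw a pool $S_J$ of $2^J$ independent samples. Recursively let $S_{j-1}$ be a uniformly random half of $S_j$. Let $D_j$ equal $-1$ on $S_{j-1}$ and $1$ on the rest of $S_j$. In $L^2(S_j)$,
$$
\langle D_j,g\rangle=\operatorname{mean}_{S_j}g-\operatorname{mean}_{S_{j-1}}g .
$$
The iterates depend on the pools, so we need bounds that are uniform over each family.

**Lemma 5 (Passing to sampled pools).** Let $s>1/2$. Let $\mathcal K$ be $\mathcal K_0/\sigma$ under Assumptions 1 and 2, or $\mathcal K_1/L$ under Assumptions 1 and 3. Write $w_i^{(j)}$ for the widths of its restriction to $S_j$.

(a) $\mathbb E\sup_{g\in\mathcal K}|\operatorname{mean}_{S_j}g-\mathbb Eg|\le C2^{-j/2}$.

(b) For all $i\ge0$ and $t>0$, we have $\mathbb P\big(\max_jw_i^{(j)}>t(i+1)^{-s}\big)\le Ct^{-2}$.

(c) For $j\ge1$ and every power of two $m$, there is a decomposition $D_j=u+z$ with
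$$
\mathbb E\|u\|\le C\sqrt m\,2^{-j/2},\qquad \mathbb E\sup_{g\in\mathcal K}|\langle z,g^\circ\rangle|\le Cm^{1/2-s}2^{-j/2}.
$$

*Proof.* By continuity in $\xi$, all suprema may be taken over rational values of $\xi$ and $\xi'$. We may thus treat $\mathcal K$ as countable.

For each $\alpha\ge0$, choose a space as in Definition 1, of dimension at most $2^\alpha$ and with error at most $2\cdot2^{-\alpha s}$. Let $E_\alpha$ be the sum of the spaces with indices up to $\alpha$. Then $E_0$ consists of the constants, and $\dim E_\alpha\le2^{\alpha+1}$. Let the vector $\psi_\alpha(\theta)$ list an orthonormal basis of $E_{\alpha+1}\ominus E_\alpha$. Every $g\in\mathcal K$ has an expansion
$$
g=\mathbb Eg+\sum_{\alpha\ge0}G_\alpha\psi_\alpha,\qquad \|G_\alpha\|_F\le2\cdot2^{-\alpha s},
$$
where $\mathbb E\psi_\alpha=0$ and $\mathbb E|\psi_\alpha|^2\le2^{\alpha+1}$. Since $s>1/2$, the series converges absolutely almost surely. Part (a) follows by summing the bounds $\mathbb E|\operatorname{mean}_{S_j}\psi_\alpha|\le2^{(\alpha+1-j)/2}$.

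Fix $s'\in(1/2,s)$ and $m=2^{\alpha_0}$. Let $\Psi_j:\ell^2\to L^2(S_j)$ have as columns the components of $2^{-\alpha s'}\psi_\alpha$, for $\alpha\ge\alpha_0$. On $S_j$, each $g\in\mathcal K$ is an element of $E_{\alpha_0}^d$ plus $\Psi_j\Gamma$, where the coefficient array satisfies
$$\|\Gamma\|_F^2\le Cm^{2s'-2s}.$$
Moreover,
$$
\|\Psi_j\|_{HS}^2=\operatorname{mean}_{S_j}Y,\qquad Y=\sum_{\alpha\ge\alpha_0}4^{-\alpha s'}|\psi_\alpha|^2,\qquad \mathbb EY\le Cm^{1-2s'} .
$$

Add the $m$ leading left singular vectors of $\Psi_j$ to the restriction of $E_{\alpha_0}$. The remaining singular values have squares at most $\|\Psi_j\|_{HS}^2/m$. Therefore
$$
\big(w_{3m}^{(j)}\big)^2\le Cm^{2s'-2s-1}\operatorname{mean}_{S_j}Y .
$$
Taking $m=1$ and adding no vectors gives $(w_0^{(j)})^2\le C\operatorname{mean}_{S_j}Y$. The pools have the same joint law as initial segments of an independent sequence. The maximal inequality for sample means thus gives $\mathbb P(\max_j\operatorname{mean}_{S_j}Y>y)\le\mathbb EY/y$. Since widths are nonincreasing, (b) follows.

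For (c), let $P$ project onto the restriction of $E_{\alpha_0}$, and put $u=PD_j$ and $z=(I-P)D_j$. Given $S_j$, the function $D_j$ is a uniformly random balanced sign vector. For every fixed scalar function $h$,
$$\mathbb E[\langle D_j,h\rangle^2\mid S_j]\le\frac{\|h\|^2}{2^j-1}\le2^{1-j}\|h\|^2.$$
Consequently $\mathbb E\|u\|^2\le Cm2^{-j}$ and $\mathbb E\|\Psi_j^*z\|^2\le2^{1-j}\mathbb EY$. Since $z$ is orthogonal to $E_{\alpha_0}$, we have $|\langle z,g^\circ\rangle|\le\|\Psi_j^*z\|\,\|\Gamma\|_F$. This proves (c). ∎

**Theorem 1 (Cost with compressible gradients).** For the class given by Assumptions 1 and 2 with $s>1/2$,
$$
c\,\frac{L\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac2{2s+1}}
\le\mathcal C^*\le
C\,\frac{L\Delta+\sigma^2}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac2{2s+1}} .
$$
The lower bound holds for every $s>0$.

*Proof.* Take one pool, whose size $N$ is the least power of two above $\sigma^2/\delta^2$. Let $m=\lceil(\sigma/\delta)^{2/(2s+1)}\rceil$, and let $\hat w_i$ be the widths of $\mathcal K_0$ on the pool.

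Apply Lemma 5(b) at $i+1=2^n\le m$ with $t=Cm/2^n$, and once more at $i=0$ with $t=C$. The failure probabilities are summable. By monotonicity, there is an event $\mathcal G$ of probability at least $0.9$ on which
$$
\hat w_0\le C\sigma,\qquad \hat w_i\le C\sigma m^{-s}\Big(\frac m{i+1}\Big)^{s+1}\quad(0\le i<m).
$$
We have $\sigma^2m^{-2s}\le m\delta^2$. By (2), with $s+1$ in place of $s$, the condition $\mathcal M(q\delta^2)\le q$ holds on $\mathcal G$ for $q=\lceil Cm\rceil$.

Run (5) for $T=\lceil C(L\Delta+\sigma^2)/\delta^2\rceil$ steps, applying Definition 3 to the tables $\nabla f(\xi_k,\cdot)$. Proposition 1 applies conditionally on any pool in $\mathcal G$. By Lemma 5(a), replacing the pool mean by the expectation adds an expected error of at most $C\delta$. Lemma 4 now gives $\mathcal C^*\le CqT$.

For the lower bound, use Proposition 3 with $\lambda=C_1\varepsilon/L$ and $n=\max\{1,\lfloor c(\sigma/\varepsilon)^{2/(2s+1)}\rfloor\}$. For small $c$, we have $C_1\varepsilon\sqrt{n-1}\le\sigma n^{-s}$, so Assumption 2 holds. ∎

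In this lower bound the approximating space consists of all functions of $\theta$, and the method may choose $\theta$. Knowing the space in advance would therefore not improve the exponent.

**Theorem 2 (The Monte Carlo cost without convexity).** For the class given by Assumptions 1, 2 and 3 with $s>2$,
$$
c\,\frac{L\Delta+\sigma^2}{\varepsilon^2}\le\mathcal C^*\le C\,\frac{L\Delta+\sigma^2}{\varepsilon^2}.
$$

*Proof.* Fix $r\in(2,s)$. Choose $\gamma$ and $\eta$ such that
$$
\frac1{r-1}<\gamma<\frac2r<1,\qquad 0<\eta<\frac12,\qquad \gamma r\Big(\frac12+\eta\Big)<1 .
$$
Set $\bar l=\lceil\log_2(\sigma/\delta)\rceil$ and $J=2\bar l$. Let $T$ be the least multiple of $2^{\bar l}$ above $L\Delta/\delta^2$. After division by $2^l\delta$, every level $l\le\bar l$ of (6) lies in $\mathcal K_1/L$ or $\mathcal K_0/\sigma$, up to a factor in $[0,1]$.

Apply Lemma 5(b) to both families at $i+1=2^n$, $n\ge0$, with $t=C2^{n(s-r)}$. This gives a constant $b_0$ and an event $\mathcal G$ of probability at least $0.9$ on which
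$$w_i^{(j)}\le b_0(i+1)^{-r}\quad\text{for all }i,j\text{ and both families.}$$

*The estimator.* For $1\le j\le J$ and $0\le l\le\bar l$, put
$$
d_j=\min\{j,J-j\},\qquad x_{jl}=l-j/2+\eta d_j .
$$
Call $(j,l)$ active if $x_{jl}>0$. For each active pair, run a separate copy of Definition 4 on the pool $S_j$, with $D=D_j$ and $m_{jl}=2^{\lceil\gamma x_{jl}\rceil}$. Its inputs are the normalized level-$l$ tables, and its outputs are multiplied back by $2^l\delta$.

Let $\upsilon_k$ be the gradient at $\xi_k$ of the single sample in $S_0$, plus the current outputs of all active pairs. If all pairs were included and evaluated exactly, this sum would equal $\operatorname{mean}_{S_J}\nabla f(\xi_k,\cdot)$.

*Error.* By Lemma 5(a), that mean differs from $\nabla F(\xi_k)$ by at most $C\sigma2^{-J/2}\le C\delta$ in expectation. By the same bound, omitting an inactive pair contributes at most
$$C\delta2^{l-j/2}=C\delta\,2^{-\eta d_j}2^{x_{jl}}.$$
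For an active pair, apply Proposition 2 conditionally on the pools, and then Lemma 5(c). Its expected average error on $\mathcal G$ is at most
$$
C\delta\,2^{l-j/2}m_{jl}^{1-r}\le C\delta\,2^{-\eta d_j}\,2^{-(\gamma(r-1)-1)x_{jl}} .
$$
For fixed $j$, both bounds decay geometrically in $|x_{jl}|$. Since $\sum_j2^{-\eta d_j}\le C$, the total is at most $C\delta$.

*Cost.* By Proposition 2, an active pair has expected cost at most $C(T2^{-l}m_{jl}+2^jm_{jl}^r)$ on $\mathcal G$. The first terms sum to at most
$$
CT\sum_j2^{-(1/2-\eta)j}\sum_{l:\,x_{jl}>0}2^{-(1-\gamma)x_{jl}}\le CT .
$$
Since $x_{jl}\le(1/2+\eta)(J-j)$, the second terms sum to at most
$$
C\sum_j2^j\,2^{\gamma r(1/2+\eta)(J-j)}\le C2^J .
$$
The sample in $S_0$ costs $T$ more evaluations. Lemma 4 gives $\mathcal C^*\le C(T+2^J)$, which is the upper bound.

*Lower bound.* Proposition 3 with $n=1$ and $\lambda=C_1\varepsilon/L$ gives $cL\Delta/\varepsilon^2$. For the other term, take
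$$f(\xi,\theta)=L\xi^2/2-\theta\xi,\qquad \theta\sim\mathcal N(\pm2\varepsilon,\sigma^2).$$
Both problems belong to the class, and their sets of $\varepsilon$-stationary points are disjoint. By Pinsker's inequality, distinguishing them with probability $2/3$ requires $c\sigma^2/\varepsilon^2$ samples. ∎

**Remark 3 (Some decay is necessary).** Let $s<1/2$ and $\sigma\varepsilon\le cL\Delta$. Use Proposition 3 with $n$ as in Theorem 1 and $\lambda=C_1\sigma/L$. All three assumptions hold, and the lower bound has order $\varepsilon^{-1-2/(2s+1)}$, which exceeds $\varepsilon^{-2}$. The threshold in $s$ for the Monte Carlo cost therefore lies in $[1/2,2]$.

#### 3.2.2 Finite sum minimization problems

For finite sums no pool has to be sampled, and every rate of decay can be treated.

**Theorem 3 (Cost for an arbitrary width sequence).** Let $\sigma=\bar w_0\ge\bar w_1\ge\dots\ge\bar w_N=0$, and put
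$$
Q=\min_{1\le m\le N}\big(m+\bar w_m^2/\varepsilon^2\big).
$$
For sums of $N$ terms satisfying Assumption 1 and $w_m(\mathcal K_0)\le\bar w_m$ for all $m\le N$,
$$
c\,Q\,\frac{L\Delta}{\varepsilon^2}\le\mathcal C^*\le C\,Q\log\Big(e+\frac\sigma\varepsilon\Big)\Big(N+\frac{L\Delta+\sigma^2}{\varepsilon^2}\Big),
$$
with universal constants.

*Proof.* Let $m$ attain $Q$, and put $q=\lceil4(\varepsilon/\delta)^2Q\log(e+\sigma^2/\delta^2)\rceil$. Then $4\bar w_m^2\le q\delta^2$, and
$$\mathcal M(q\delta^2)\le m\big(1+\log(1+\sigma^2/\delta^2)\big)\le q.$$
Apply Proposition 1 and Lemma 4 with $T=\lceil N+(L\Delta+\sigma^2)/\delta^2\rceil$.

For the lower bound, let $n=\max\{1,\lfloor Q/(1+C_1^2)\rfloor\}\le N$. Divide the components into $n$ groups of size at least $N/(2n)$, and let $\theta$ be the group. If $n\ge2$, then $\bar w_n^2\ge(Q-n)\varepsilon^2\ge C_1^2n\varepsilon^2$. The instances of Proposition 3 with $\lambda=C_1\varepsilon/L$ therefore belong to the class. ∎

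The two bounds match up to the logarithm when $N\varepsilon^2+\sigma^2\le CL\Delta$.

Under mean-square smoothness alone, the optimal coefficient of $L\Delta/\varepsilon^2$ is of order $\sqrt N$ [4]. Compressibility lowers it as follows.

**Theorem 4 (Cost with compressible differences).** Consider sums of $N$ terms satisfying Assumptions 1 and 3, with $s>0$ and $s\ne1/2$. If $L\Delta/\varepsilon^2\ge CN^4$, then
$$
c\,N^{(1/2-s)_+}\frac{L\Delta}{\varepsilon^2}\le\mathcal C^*\le C\,N^{(1/2-s)_+}\frac{L\Delta}{\varepsilon^2}.
$$

*Proof.* Use (6) with $\bar l=\lceil\min\{1,s+1/2\}\log_2N\rceil$, and let $T$ be the least multiple of $2^{\bar l}$ above $L\Delta/\delta^2$. Evaluate level $\bar l$ exactly. This costs at most $N^{(1/2-s)_+}$ per iteration.

Put $\nu=2/(2s+1)$ and choose $\eta\in(0,1/2]$ as follows.

- If $s>1/2$, require $(1+\eta)\nu<1$ and set $\delta_l=\delta2^{-\eta l}$.
- If $s<1/2$, require $(1-\eta)\nu>1$ and set $\delta_l=\delta2^{-\eta(\bar l-l)}$.

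At each level $l<\bar l$, run Definition 3 with accuracy $\delta_l$. By (3), we may take $q_l\le C(2^l\delta/\delta_l)^\nu$. Since $2^l\delta/\delta_l\le(2N)^{3/2}$ and $T\ge CN^4$, we have $T2^{-l}\ge N+(2^l\delta/\delta_l)^2$. Thus Proposition 1 applies.

The average error is at most $C\sum_l\delta_l\le C\delta$. The expected cost per iteration is at most $C\sum_l2^{-l}q_l$, which is bounded by a geometric sum. That sum is $O(1)$ if $s>1/2$, and $O(2^{(\nu-1)\bar l})=O(N^{1/2-s})$ if $s<1/2$. Lemma 4 gives the upper bound.

For the lower bound, apply Proposition 3 with $\lambda=C_1\varepsilon n^{s+1/2}/L$. Take $n=N$ if $s<1/2$, and $n=1$ otherwise. Then $w_0(\mathcal K_1)\le Ln^{-s}$, so Assumption 3 holds. ∎

## 4 Conclusion

Past iterates can be used to learn a space of control variates that is not known in advance. For expectations whose sample gradients have widths $O(m^{-s})$ with $s>1/2$, this gives the optimal exponent $2+2/(2s+1)$, which is below $3$. When gradients and their difference quotients both have decay $s>2$, the costs of optimization and estimation add. The cost $O(tol^{-1})$, proved in [1] for strongly convex problems, then holds for smooth nonconvex objectives in every dimension.

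Three questions remain open. We do not know the minimax cost for expectations under Assumptions 1 and 2 when $0<s\le1/2$. We do not know the exact threshold in Theorem 2. Finally, our estimators use linear algebra on the whole sample pool, and we have not optimized their arithmetic or memory costs.

## Appendix A: Proof of Proposition 3

We use a chain of hidden directions, as in [6, 19]. Each link is visible for only one of the $n$ values of $\theta$, chosen independently for each link.

**Construction.** Let $\xi=(z_1,\dots,z_T)\in(\mathbb R^{d'})^T$. Choose independently uniform unit vectors $a_k\in\mathbb R^{d'}$ and uniform indices $i_k\in\{1,\dots,n\}$. Put
$$\zeta_k=\frac{a_k\cdot z_k}{\sqrt{1+|z_k|^2}}.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Fix $\beta\in(0,1/8]$ with $4\beta\|\chi'\|_\infty^2\le1$. Fix a smooth function $\varphi$ with $|\varphi|\le2\beta$, with $\varphi(t)=t$ for $|t|\le\beta$, and with $\varphi(t)=0$ for $|t|\ge2\beta$. Define
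$$
h_k=\chi\Big(\sum_{j<k}\chi(\zeta_j)\Big)\varphi(\zeta_k),
$$
$$
f(\xi,\theta)=\sum_{k=1}^T\Big[\frac{|z_k|^2}{16}+\varphi(\zeta_k)-\zeta_k-\frac{1\{\theta=i_k\}}{\pi(i_k)}\,h_k\Big].
$$
The mean $F$ is the same expression with coefficient $1$ in front of each $h_k$.

**Regularity.** If $h_k$ does not vanish identically near a point, then $|\zeta_k|\le1/4$ there, and all later $h_l$ vanish near that point. So at most one $h_k$ contributes near any point.

Where $h_k$ contributes, $\sum_{j<k}\chi(\zeta_j)\le1/2$. Since $\chi\ge0$, we have $\chi'^2\le2\|\chi''\|_\infty\chi$, and hence $\sum_{j<k}\chi'(\zeta_j)^2\le C$. Each $\zeta_j$ depends only on its own block and has bounded first and second derivatives. Thus $|\nabla h_k|$ and $\|\nabla^2h_k\|_{\rm op}$ are bounded by a universal constant.

It follows that $\nabla F$ is $C$-Lipschitz. The random coefficients have variance at most $3(n-1)$. Therefore $w_0(\mathcal K_0)\le C\sqrt{n-1}$. Integrating the Hessian along segments gives $w_0(\mathcal K_1)\le C\sqrt{n-1}$. Finally, $F(0)=0$ and $F\ge-2T$.

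**The gradient is large if $\zeta_T<1/2$.** Let $k$ be the first index with $\zeta_k<1/2$. The factor multiplying $\varphi(\zeta_k)$ in $h_k$ then equals $1$. The derivative in $\zeta_k$ of the nonquadratic part of $F$ is therefore
$$-p=-1-\sum_{l>k}\partial_{\zeta_k}h_l.$$
At most one term of the sum is nonzero, and its size is at most $2\beta\|\chi'\|_\infty^2$. So $p\in[1/2,3/2]$. With $R=\sqrt{1+|z_k|^2}$,
$$
\nabla_{z_k}F=\frac{z_k}8-p\Big(\frac{a_k}R-\frac{\zeta_kz_k}{R^2}\Big).
$$
This vector can vanish only if $z_k=ta_k$ with $t/8=p(1+t^2)^{-3/2}$. The condition $\zeta_k\le1/2$ would force $0<t\le1/\sqrt3$, where this equation has no solution.

The norm of the vector depends continuously on $(|z_k|,a_k\cdot z_k,p)$ alone, and it tends to infinity with $|z_k|$. By compactness, it exceeds a universal constant $c_0>0$ whenever $\zeta_k\le1/2$.

**Information.** Consider a method with budget $B\le nT/64$, and run it against the following auxiliary oracle. The oracle keeps a counter $t$, initially $0$. On a query $(\xi,i)$, it first increases $t$ by one if $t<T$ and $i=i_{t+1}$. It then returns the gradient of $f(\cdot,i)$ with $a_k$ replaced by $0$ for every $k>t$. This answer depends only on $(a_k,i_k)_{k\le t}$.

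Let $t_-$ be the counter before a query, and suppose that $|\zeta_k|<\beta$ for all $k>t_-$. Near the query point, $\varphi(\zeta_k)-\zeta_k$ then vanishes for $k>t_-$, and $h_k$ vanishes for $k>t_-+1$. The coefficient of $h_{t_-+1}$ is nonzero exactly when the counter increases. Hence the auxiliary and true answers agree.

In the auxiliary process, the vectors $a_k$ with $k>t_-$ are uniform given the history. By Chebyshev's inequality, the condition above holds at all queries and at the output, except with probability at most $(B+1)T/(d'\beta^2)$. Choose $d'$ so that this is at most $1/16$.

While the counter equals $k-1$, unsuccessful answers do not depend on $i_k$. The probability that it advances to $k$ within $n/32$ queries is therefore at most $1/32$. By Markov's inequality, with probability at least $15/16$, fewer than $T/2$ advances are this fast. In that case the counter does not reach $T$ within $B$ queries.

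Thus, with probability at least $7/8$, the output on the true problem has $|\zeta_T|<\beta$ and so $|\nabla F|>c_0$. By averaging, this failure probability is attained on some fixed instance.

**Scaling.** Replace $f$ by $(\varepsilon\lambda/c_0)f(\xi/\lambda,\theta)$, and take $T=\lfloor c_0\Delta/(2\varepsilon\lambda)\rfloor$. The hypothesis on $\lambda$ ensures that $T\ge1$. The initial gap is then at most $\Delta$, the gradient threshold becomes $\varepsilon$, and the regularity bounds become those in the statement. The required budget exceeds $nT/64\ge cn\Delta/(\varepsilon\lambda)$. ∎
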